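# Stable Laws and the Limits of Sparsity in Random Graphs Generated by Multisets

Claude

*Autonomous unpublished manuscript*

Let $W_n$ be the overlap of a multiset of $n$ uniform random integers from $[0,\lfloor n^\alpha\rfloor)$ with the union of all later such multisets. Csörgő and Wu proved that $W_n$ is almost surely bounded if $\alpha>3$, whether the multisets are independent or come from rescaling a single uniform sequence. For both models they conjectured a sparsity bound for $2<\alpha\le3$ and a Poisson approximation for $\alpha>2$. We settle both conjectures. In the single-sequence model the first fails throughout its range, and the second holds if and only if $\alpha>1+\sqrt2$. For $2<\alpha<3$ we find in this model the exact order of the distance to the nearest Poisson law, and the limiting distribution, which is stable below the threshold. For independent multisets the first conjecture holds except at $\alpha=3$, and the second holds with the proposed mean if and only if $\alpha>7/3$. An almost sure substitute for the sparsity bound extends their characterization of the strong law for rarefied averages from $\alpha>3$ to $\alpha>2$.

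## 1. Introduction

Let $\alpha>2$ and $N_m:=\lfloor m^\alpha\rfloor$. Consider the multisets $\mathscr I_m=\{Z_{m,1},\dots,Z_{m,m}\}$, $m\in\mathbb N$, where either

$$Z_{m,j}=\lfloor N_mU_{m,j}\rfloor\qquad\text{or}\qquad Z_{m,j}=\lfloor N_mU_j\rfloor ,$$

and all the $U$'s are independent and uniform on $(0,1)$. We call these the *triangular* and the *single-sequence* model, and mark them by $\triangle$ and $\star$. We refer to $m$ as the row and to $j$ as the column. Joining equal entries by edges produces a random graph, in which the connection of row $n$ to its future is measured by the *overlap*

$$W_n:=\Big|\mathscr I_n\cap\bigcup_{m>n}\mathscr I_m\Big| .$$

Unions of multisets take the largest multiplicity, intersections take the smallest, and $|\cdot|$ counts with multiplicity.

Csörgő and Wu [7] introduced these graphs to obtain necessary conditions for strong laws of bootstrap means; see [6] for a survey of that subject. For $\alpha>3$ they proved in both models that $\sum_n\mathbb P\{W_n\ge K\}<\infty$ for a constant $K=K(\alpha)$. In Section 5 of [7] they proposed two extensions, again for both models. The *sparsity conjecture* is that, for $2<\alpha\le3$,

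$$\sum_{n=1}^\infty\mathbb P\{W_n\ge Kn^{3-\alpha}\}<\infty\quad\text{for some }K=K(\alpha).\tag{1.1}$$

The *Poisson conjecture* is that, for $\alpha>2$, the law of $W_n$ is approximately Poisson with a mean of order $n^{3-\alpha}$, their proposed value being

$$\lambda_n:=\frac{n^{3-\alpha}}{\alpha-2}.$$

We know of no previous result on either conjecture.

We show that the two models separate as soon as $\alpha<3$. In the single-sequence model, one small $U_j$ keeps column $j$ inside $[0,N_n)$ for many rows. Typically some column contributes about $n^{\alpha/(\alpha-1)}$ points in this way, and row $n$ meets about

$$\sigma_n:=n^{2-\alpha+1/(\alpha-1)}$$

of them. This exceeds the Poisson scale $\sqrt{\lambda_n}$ in order of magnitude precisely when $\alpha<1+\sqrt2$. Rarer and longer columns destroy (1.1) for all $\alpha\in(2,3)$. For $2<\alpha\le1+\sqrt2$ they do much more: although $W_n^\star\le n$ always, and $W_n^\star\sim\lambda_n=o(n)$ almost surely, the series $\sum_n\mathbb P\{W_n^\star\ge\theta n\}$ diverges for every $\theta<1$.

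Our general tools are known. We use the Stein–Chen method [1, 5] conditionally to reach a mixed Poisson law, as Lienau [9] does for cycle counts. We also use decoupling by random selectors, which goes back to Bourgain and Tzafriri [4], and the principle of one big jump for heavy-tailed sums [8]. Normal and stable limits occur for subgraph counts in a different model in [3], and a critical sum of independent normal and stable variables occurs for a geometric count in [2]. The work specific to our graphs is to identify the heavy-tailed quantity, and to control the dependence that arises because the same variables generate both a row and part of its future.

Section 2 treats the Poisson conjecture, Section 3 the sparsity conjecture, and Section 4 rarefied averages. Each section gives its statements first and its proofs afterwards. Limits are taken as $n\to\infty$, and $I(\cdot)$ denotes an indicator. Positive constants $c,C$ depend only on $\alpha$ unless otherwise indicated, and $\asymp$ means equality up to such constants for large $n$. Throughout, $\beta:=\alpha-1$.

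## 2. Poisson and stable laws for the overlap

Write $d$ for total variation distance and $\mathrm{Po}(t)$ for the Poisson law with mean $t$. In the triangular model a Poisson approximation always holds, but the mean may need a correction.

**Theorem 2.1.** *Let $\alpha>2$ and $\lambda_n':=n(1-e^{-\lambda_n/n})$. Then $d(W_n^\triangle,\mathrm{Po}(\lambda'_n))=O(n^{2-\alpha})$. If $2<\alpha<3$, then*

$$d(W_n^\triangle,\mathrm{Po}(\lambda_n))\asymp\min\big(1,n^{(7-3\alpha)/2}\big),$$

*and if $\alpha\ge3$, this distance is $o(\lambda_n)$.*

In the single-sequence model no choice of the mean helps.

**Theorem 2.2.** *If $2<\alpha<3$, then*

$$\inf_{t>0}d(W_n^\star,\mathrm{Po}(t))\asymp d(W_n^\star,\mathrm{Po}(\lambda_n))\asymp\min\big(1,n^{1-(\alpha-1)^2/2}\big),$$

*and the infimum tends to $1$ if $2<\alpha<1+\sqrt2$. If $\alpha\ge3$, then $d(W_n^\star,\mathrm{Po}(\lambda_n))=o(\lambda_n)$.*

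No metric is specified in [7], but the failure is already visible in weak convergence. For $\operatorname{Re}\zeta\le0$ put

$$\Psi(\zeta):=\int_0^\infty(e^{\zeta x}-1-\zeta x)\,x^{-\alpha}\,dx,\qquad2<\alpha<3 .$$

Let $S_\alpha$ be the stable variable of index $\alpha-1$ with $\mathbb Ee^{iuS_\alpha}=e^{\Psi(iu)}$, and let $\mathcal N$ be an independent standard normal variable.

**Theorem 2.3.**

(i) *If $2<\alpha<1+\sqrt2$, then $(W_n^\star-\lambda_n)/\sigma_n\xrightarrow{\mathscr D}S_\alpha$.*

(ii) *If $\alpha=1+\sqrt2$, then $(W_n^\star-\lambda_n)/\sqrt{\lambda_n}\xrightarrow{\mathscr D}\mathcal N+\sqrt{\alpha-2}\,S_\alpha$.*

(iii) *If $1+\sqrt2<\alpha<3$, then $(W_n^\star-\lambda_n)/\sqrt{\lambda_n}\xrightarrow{\mathscr D}\mathcal N$.*

In the proofs we usually drop the index $n$, so that $N=N_n$ and $Z_i=Z_{n,i}$. Set

$$p:=\sum_{m>n}\frac m{N_m},\qquad\rho:=(1+\lambda)p .$$

Elementary estimates give

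$$m^\beta\le N_{m+1}-N_m\le Cm^\beta,\qquad p\asymp n^{2-\alpha},\qquad np=\lambda+O(p),\qquad np^\beta\asymp\sigma^\beta.\tag{2.1}$$

With $n_j:=\max(j,n+1)$, define

$$T_j:=\{Z_{m,j}:m\ge n_j\}\cap[0,N),\qquad F:=\bigcup_{j\ge1}T_j,\qquad\Theta:=\frac nN|F| .$$

Here $T_j$ and $F$ are ordinary sets. For each integer $k\in[0,N)$ the union bound gives

$$\sum_j\mathbb P\{k\in T_j\}\le p.\tag{2.2}$$

A superscript in parentheses lists deleted columns. Thus $F^{(i)}=\bigcup_{j\ne i}T_j$ and $\Theta^{(i)}=n|F^{(i)}|/N$. Finally, put

$$V^\triangle:=\sum_{i\le n}I(Z_i\in F),\qquad V^\star:=\sum_{i\le n}I(Z_i\in F^{(i)}).$$

**Lemma 2.4.** *In both models $\mathbb E|W-V|\le Cp$ and $\mathbb Ee^{|W-V|}\le C$.*

**Proof.** Let $R$ count the $i\le n$ with $Z_i\in\{Z_1,\dots,Z_{i-1}\}$. Then

$$0\le\sum_{i\le n}I(Z_i\in F)-W\le R,$$

and $R$ is stochastically dominated by a $\mathrm{Binomial}(n,n/N)$ variable. This settles the triangular case.

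In the single-sequence model the displayed sum exceeds $V$ by at most the number $R'$ of $i\le n$ with $Z_i\in T_i$. Columns are nondecreasing, so $Z_i\in T_i$ forces $Z_{n+1,i}=Z_{n,i}$, whence $U_i<n^{-\beta}$. Thus $R'$ is dominated by a $\mathrm{Binomial}(n,n^{-\beta})$ variable. Both binomial means are $O(p)$, and $|W-V|\le\max(R,R')$. □

We need some facts about $f_A(x):=\mathbb P\{\Pi\in A\}$, where $\Pi$ has law $\mathrm{Po}(x)$. Differentiation gives

$$f_A'(x)=\mathbb P\{\Pi+1\in A\}-\mathbb P\{\Pi\in A\}=x^{-1}\mathbb E[I(\Pi\in A)(\Pi-x)]$$

and $f_A''(x)=x^{-2}\mathbb E[I(\Pi\in A)((\Pi-x)^2-\Pi)]$. Hence, using Cauchy–Schwarz,

$$|f_A'(x)|\le\min(1,x^{-1/2}),\qquad|f_A''(x)|\le\sqrt2/x.\tag{2.3}$$

Moreover, uniformly in $x\ge1$ and $t>0$,

$$d(\mathrm{Po}(x),\mathrm{Po}(t))\asymp\min(1,|x-t|/\sqrt x).\tag{2.4}$$

The upper bound follows from (2.3). For the lower bound take $A=\{0,\dots,\lfloor x\rfloor\}$. Then $-f_A'(s)=e^{-s}s^{\lfloor x\rfloor}/\lfloor x\rfloor!$ is positive, and by Stirling's formula it is at least $c/\sqrt x$ for $|s-x|\le\sqrt x/2$.

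**Proof of Theorem 2.1.** For $0\le k<N$,

$$\mathbb P\{k\notin F\}=\prod_{m>n}(1-1/N_m)^m=e^{-\lambda/n}+O(p/n).$$

These events are pairwise negatively correlated, since $1-2/N_m\le(1-1/N_m)^2$. Therefore

$$\mathbb E\Theta=\lambda'+O(p),\qquad\operatorname{Var}\Theta\le(n/N)^2Np\le Cp^2.\tag{2.5}$$

Given $F$, the variable $V$ is $\mathrm{Binomial}(n,\Theta/n)$. The bound $d(\mathrm{Binomial}(n,q),\mathrm{Po}(nq))\le q$ from [1, Chapter 1], Lemma 2.4 and (2.3) give

$$d(W,\mathrm{Po}(\lambda'))\le Cp+\mathbb E\Theta/n+\mathbb E|\Theta-\lambda'|\le Cp .$$

Since $\lambda-\lambda'\asymp\lambda p$, the remaining statements follow from (2.4) if $\alpha<3$ and from (2.3) if $\alpha\ge3$. □

The rest of this section concerns the single-sequence model. Let $L_j$ be the number of $m\ge n_j$ with $Z_{m,j}<N$, let $\mathscr G:=\sigma(U_j:j>n)$, and put

$$\xi_j:=\frac nNL_j,\qquad H:=\sum_{j\ge1}\xi_j,\qquad\Lambda:=\mathbb E(H\mid\mathscr G)=n\mathbb E\xi_1+\sum_{j>n}\xi_j .$$

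The $\xi_j$ are independent, $\Theta\le H$, and $\mathbb EH=\mathbb E\Lambda=np$.

**Lemma 2.5.**

(a) *For $x>0$ we have $\nu(x):=\sum_j\mathbb P\{\xi_j>x\}\le Cn(1+x/p)^{-\beta}$. If $x/p\to\infty$, then*

$$\nu(x)\sim\sum_{j>n}\mathbb P\{\xi_j>x\}\sim\beta^{-1}(\sigma/x)^\beta .$$

(b) *$\mathbb E\xi_j\le p$ for all $j$, $\ \mathbb E\xi_1^2\le Cp^2$, and $\Lambda\ge c\lambda$.*

(c) *$\mathbb E(H-\Theta)\le C\rho$ and $N^{-1}\sum_j\mathbb E(\xi_j|T_j|)\le C\rho$.*

**Proof.** By monotonicity of the columns, for integers $\ell\ge1$,

$$\{L_j\ge\ell\}=\{U_j<N/N_{n_j+\ell-1}\}.\tag{2.6}$$

With $\ell=\lfloor xN/n\rfloor+1$, the columns $j\le n$ contribute $nN/N_{n+\ell}$ to $\nu(x)$, and the others contribute $\sum_{m\ge n+\ell}N/N_m$. This gives (a). Also $\mathbb P\{\xi_1>x\}\le C(1+x/p)^{-\alpha}$, and $\mathbb E\xi_j\le\mathbb E\xi_1=n\sum_{m>n}1/N_m\in[cp,p]$. This gives (b).

For (c), put

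$$\kappa:=\frac nN\sum_{m>n}m^{1-\alpha}\min(m,N).$$

If $\alpha<3$, then $\kappa\le CnN^{2-\alpha}\le Cnp^2$. If $\alpha\ge3$, then $\kappa\le Cn^{1-\alpha}\log n\le Cp$. In either case $\kappa\le C\rho$.

The difference $L_j-|T_j|$ counts the $m\ge n_j$ with $Z_{m,j}=Z_{m+1,j}<N$. This event forces $U_j<\min(m^{-\beta},N/N_m)$, so $(n/N)\sum_j\mathbb E(L_j-|T_j|)\le C\kappa$. Next, by independence and (2.2),

$$\mathbb E\Big(\sum_j|T_j|-|F|\Big)\le\sum_{i<j}\mathbb E|T_i\cap T_j|\le Np^2 .$$

These two bounds prove the first part of (c). For the second, concavity gives

$$\frac{L_j|T_j|}N\le L_j\min\Big(1,\frac{L_j}N\Big)\le2\sum_{i=1}^{L_j}\min\Big(1,\frac iN\Big)\le2\sum_{m\ge n_j}I(Z_{m,j}<N)\min\Big(1,\frac mN\Big).$$

Taking expectations, summing over $j$ and multiplying by $n/N$, we obtain at most $C\kappa$. □

Put $\phi(u):=\min(u^2,|u|)$. Let $b:=\beta$ if $\alpha<3$ and $b:=3/2$ if $\alpha\ge3$, so that $1<b<2$ and $\nu(x)\le Cn(p/x)^b$. For $2<\alpha<3$, comparison of exponents shows that

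$$\rho=o(\sigma),\qquad\sigma=o(\lambda),\qquad\varepsilon_n:=(\sigma/\sqrt\lambda)^\beta\asymp n^{1-\beta^2/2},\qquad p\sqrt\lambda=o(\varepsilon_n).\tag{2.7}$$

Indeed, $\rho/\sigma\asymp n^{-(\beta-1)^2/\beta}$ and $p\sqrt\lambda/\varepsilon_n\asymp n^{(\beta-1)(\beta-2)/2}$.

**Lemma 2.6.** *Let $\Delta:=\Lambda-np$.*

(a) *$\mathbb E\phi(\Delta/y)\le Cn(p/y)^b$ for all $y>0$, and $\mathbb E|\Lambda-\lambda|+\mathbb E|\Theta-\lambda|\le Cn^{1/b}p$.*

(b) *If $2<\alpha<3$, $y=y_n\ge c\sigma$, $\operatorname{Re}z_n\le0$ and $z_ny\to\zeta$, then*

$$\mathbb Ee^{z_n\Delta}=\exp\{(\sigma/y)^\beta[\Psi(\zeta)+o(1)]\}.$$

**Proof.** (a) Integrating the bound on $\nu$ gives

$$\sum_j\mathbb E[\xi_j^2I(\xi_j\le y)]\le Cnp^by^{2-b},\qquad\sum_j\mathbb E[\xi_jI(\xi_j>y)]\le Cnp^by^{1-b}.\tag{2.8}$$

Split each $\xi_j$ at $y$, centre both parts, and use $\phi(u+v)\le4u^2+2|v|$. This proves the first bound, both for $\Delta$ and for $H-np$. Taking $y=n^{1/b}p$ and using $|u|\le1+\phi(u)$, we get $\mathbb E|\Delta|+\mathbb E|H-np|\le Cn^{1/b}p$. Now apply Lemma 2.5(c), noting that $\rho\le Cn^{1/b}p$.

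(b) Put $a_j:=\mathbb Ee^{z_n\xi_j}-1$. Then $|a_j|\le|z_n|\mathbb E\xi_j\le Cp/y\to0$, and

$$\sum_j|a_j|^2=O(np^2/y^2)=o((\sigma/y)^\beta).$$

So, up to an error $o((\sigma/y)^\beta)$ in the exponent, $\mathbb Ee^{z_n\Delta}$ is the exponential of

$$\sum_{j>n}(a_j-z_n\mathbb E\xi_j)=\int_0^\infty z_ny\,(e^{z_nyx}-1)\sum_{j>n}\mathbb P\{\xi_j>xy\}\,dx .$$

After division by $(\sigma/y)^\beta$, the integrand is dominated by a multiple of $\min(1,x)x^{-\beta}$. By Lemma 2.5(a) the integral then tends to $\beta^{-1}\int_0^\infty\zeta(e^{\zeta x}-1)x^{-\beta}dx$, which equals $\Psi(\zeta)$ by integration by parts. □

The next lemma is the main step. Here $\mathrm{Po}(\Lambda)$ denotes the mixed Poisson law.

**Lemma 2.7.** *For every $\alpha>2$,*

$$d(W,\mathrm{Po}(\Lambda))\le Cp\sqrt{1+\lambda}\qquad\text{and}\qquad\mathbb E|W-\Lambda|\le C(\sqrt\lambda+\rho).$$

**Proof.** We first show that every $\mathscr G$-measurable random function $g:\{0,1,\dots\}\to[-1,1]$ satisfies

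$$\big|\mathbb E[Vg(V)-\Lambda g(V+1)]\big|\le C\rho.\tag{2.9}$$

For $i\le n$ put

$$I_i:=I(Z_i\in F^{(i)}),\qquad J_i:=\sum_{l\le n,\,l\ne i}I(Z_l\in T_i).$$

Then $\mathbb E(I_i\mid U_i)\le p$ and $\mathbb E(J_i\mid U_i)\le\xi_i$. Deleting columns gives $V^{(1)}=\sum_{l=2}^nI(Z_l\in F^{(1,l)})$ and $V^{(1,2)}=\sum_{l=3}^nI(Z_l\in F^{(1,2,l)})$, for which

$$0\le V-I_1-V^{(1)}\le J_1,\qquad0\le V^{(1)}-V^{(1,2)}\le I_2+J_2 .$$

We have

$$\mathbb E(I_1J_1)\le\sum_{l=2}^n\sum_{j\ge2}\mathbb P\{Z_1\in T_j,\ Z_l\in T_1\}.$$

For $j\ne l$ the two events are independent given $U_1$, so these terms total at most $p\,\mathbb EJ_1\le p^2$. For $j=l$, monotonicity of the columns forces $Z_1\ge Z_l\ge Z_1$, an event of probability $1/N$. Thus $n\mathbb E(I_1J_1)\le C\rho$. Using the exchangeability of the first $n$ columns and then integrating out $U_1$, we find

$$\mathbb E[Vg(V)]=n\mathbb E[I_1g(V^{(1)}+1)]+O(\rho)=\mathbb E[\Theta^{(1)}g(V^{(1)}+1)]+O(\rho).$$

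Next we replace $\Theta^{(1)}$ by $\Lambda$. Since $0\le H-\Theta^{(1)}\le H-\Theta+\xi_1$, Lemma 2.5 gives

$$\mathbb E\Big|\Theta^{(1)}-\Lambda-\sum_{j=2}^n(\xi_j-\mathbb E\xi_j)\Big|\le C\rho .$$

As $g(V^{(1,2)}+1)$ is independent of $U_2$,

$$\big|\mathbb E[(\xi_2-\mathbb E\xi_2)g(V^{(1)}+1)]\big|\le2\mathbb E[(\xi_2+p)(I_2+J_2)]\le2\mathbb E(\xi_2+p)^2\le Cp^2 .$$

The same holds for $j=3,\dots,n$, and so $\mathbb E[Vg(V)]=\mathbb E[\Lambda g(V^{(1)}+1)]+O(\rho)$.

Finally, replacing $V^{(1)}$ by $V$ costs at most $2\mathbb E[\Lambda(I_1+J_1)]$. By independence $\mathbb E(\Lambda J_1)\le np^2$. The set $T_j$ is independent of $\Lambda$ if $j\le n$, and of $\Lambda-\xi_j$ if $j>n$. Hence

$$\mathbb E(\Lambda I_1)\le\frac1N\sum_{j\ge2}\mathbb E(\Lambda|T_j|)\le np^2+\frac1N\sum_{j>n}\mathbb E(\xi_j|T_j|)\le C\rho .$$

This proves (2.9).

By [1, Lemma 1.1.1], the equation $xg(k+1)-kg(k)=I(k\in A)-f_A(x)$ has a solution with $\sup_k|g(k)|\le\min(1,x^{-1/2})$. Take $x=\Lambda\ge c\lambda$. Then (2.9) yields $d(V,\mathrm{Po}(\Lambda))\le C\rho/\sqrt{1+\lambda}$.

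For the second assertion, let $g(k)$ be $(k-\Lambda)/\sqrt\Lambda$ truncated to $[-1,1]$. Then

$$|V-\Lambda|\le(V-\Lambda)g(V)+\sqrt\Lambda\le Vg(V)-\Lambda g(V+1)+2\sqrt\Lambda ,$$

so $\mathbb E|V-\Lambda|\le C(\rho+\sqrt\lambda)$. Lemma 2.4 transfers both bounds to $W$. □

**Proof of Theorem 2.3.** In case (i), $\sqrt\lambda+\rho=o(\sigma)$, so $(W-\Lambda)/\sigma\to0$ in probability by Lemma 2.7. Lemma 2.6(b), with $y=\sigma$ and $z_n=iu/\sigma$, gives $\Delta/\sigma\xrightarrow{\mathscr D}S_\alpha$. Since $np-\lambda=o(\sigma)$, (i) follows.

Let $1+\sqrt2\le\alpha<3$, so that $\varepsilon_n$ is bounded, and put $z=e^{iu/\sqrt\lambda}-1$. Lemma 2.7, (2.7) and Lemma 2.6(b) with $y=\sqrt\lambda$ give

$$\mathbb Ee^{iuW/\sqrt\lambda}=\mathbb Ee^{z\Lambda}+o(\varepsilon_n)=\exp\{npz+\varepsilon_n[\Psi(iu)+o(1)]\}+o(\varepsilon_n).\tag{2.10}$$

Here $npz-iu\sqrt\lambda\to-u^2/2$. In case (iii), $\varepsilon_n\to0$. In case (ii), $\sigma/\sqrt\lambda=\sqrt{\alpha-2}$, and hence $\varepsilon_n\Psi(iu)=\Psi(iu\sqrt{\alpha-2})$. □

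**Proof of Theorem 2.2.** If $\alpha\ge3$, then Lemmas 2.6(a) and 2.7 and (2.3) give

$$d(W,\mathrm{Po}(\lambda))\le Cp+\mathbb E|\Lambda-\lambda|\le Cn^{2/3}p=o(\lambda).$$

Let $1+\sqrt2<\alpha<3$. Since $\Lambda\ge c\lambda$, (2.3) implies

$$|f_A(\Lambda)-f_A(np)-f_A'(np)\Delta|\le C\phi(\Delta/\sqrt\lambda).$$

As $\mathbb E\Delta=0$, Lemma 2.6(a) gives $d(\mathrm{Po}(\Lambda),\mathrm{Po}(np))\le C\varepsilon_n$. With Lemma 2.7 and (2.7), this yields $d(W,\mathrm{Po}(\lambda))\le C\varepsilon_n$.

For the lower bound, suppose that $d(W,\mathrm{Po}(np+h_n))=o(\varepsilon_n)$ along a subsequence. The upper bound and (2.4) force $h_n=o(\sqrt\lambda)$. Take $u=1$ in (2.10) and divide by $e^{npz}$, whose modulus tends to $e^{-1/2}$. We obtain

$$e^{h_nz}=1+\varepsilon_n\Psi(i)+o(\varepsilon_n),$$

and hence $h_nz\sim\varepsilon_n\Psi(i)$. This is impossible, because $h_n$ is real and $\operatorname{Re}z/|z|\to0$, whereas $\operatorname{Re}\Psi(i)=\int_0^\infty(\cos x-1)x^{-\alpha}dx<0$.

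Let $\alpha=1+\sqrt2$. If $d(W,\mathrm{Po}(t_n))\to0$ along a subsequence, then $t_n\to\infty$ and $(W-t_n)/\sqrt{t_n}$ is asymptotically normal. By convergence of types, this contradicts Theorem 2.3(ii).

Finally, let $2<\alpha<1+\sqrt2$. If $t>2\lambda$, the set $[3\lambda/2,\infty)$ separates the two laws with error tending to zero, uniformly in $t$. If $t\le2\lambda$, the interval $[t-M\sqrt t,t+M\sqrt t]$ has Poisson probability at least $1-M^{-2}$ and length $o(\sigma)$. Since $S_\alpha$ has a continuous law, the probability that $W$ lies in this interval tends to zero uniformly. Let $M\to\infty$. □

## 3. The limits of sparsity

The first result gives the upper tail of the overlap, from the scale of its mean up to the scale of the whole row.

**Theorem 3.1.** *Let $2<\alpha<3$.*

(i) *If $\liminf k_n/\lambda_n>1$ and $k_n=o(n)$, then*

$$\mathbb P\{W_n^\star\ge k_n\}\sim\frac1{\alpha-1}\Big(\frac{\sigma_n}{k_n-\lambda_n}\Big)^{\alpha-1}.$$

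(ii) *For each $\theta\in(0,1)$ we have $\mathbb P\{W_n^\star\ge\theta n\}\asymp n^{-\alpha(\alpha-2)}$, with constants depending also on $\theta$.*

This determines how much of the sparsity theorem of [7] survives for $2<\alpha\le3$.

**Corollary 3.2.**

(i) *In the single-sequence model (1.1) fails for every $\alpha\in(2,3]$. For $\alpha=3$ it also fails in the triangular model.*

(ii) *If $1+\sqrt2<\alpha<3$, then*

$$\sum_{n=1}^\infty\mathbb P\{W_n^\star\ge n^\gamma\}<\infty\quad\text{if and only if}\quad\gamma>\frac{\alpha(3-\alpha)}{\alpha-1}.$$

(iii) *If $2<\alpha\le1+\sqrt2$, then $\sum_n\mathbb P\{W_n^\star\ge\theta n\}=\infty$ for every $\theta<1$.*

Along almost every sample path, however, the two models have the same first-order behaviour.

**Theorem 3.3.** *If $2<\alpha<3$, then $W_n/\lambda_n\to1$ almost surely in both models. In the triangular model, moreover, $\sum_n\mathbb P\{|W_n^\triangle/\lambda_n-1|>\delta\}<\infty$ for every $\delta>0$, so that (1.1) holds with any $K>1/(\alpha-2)$. If $\alpha\ge3$, then $W_n=O(\log n)$ almost surely in both models.*

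The error in Lemma 2.7 is too large for these results, so we use an exponential comparison instead.

**Lemma 3.4.** *Let $\alpha>2$ and $0<\delta<1$. In both models, for all large $n$ and all $x>0$,*

$$\mathbb P\{|W-\Theta|>\delta\Theta+x\}\le C_\delta e^{-c_\delta x}.$$

**Proof.** By Lemma 2.4 it suffices to treat $V$. In the triangular model $V$ is conditionally binomial with mean $\Theta$, and the Chernoff bounds apply.

In the single-sequence model, for $B\subset\{1,\dots,n\}$ put

$$Y_B:=\sum_{i\in B}I(Z_i\in F^{(B)}),\qquad M_B:=|B|\,|F^{(B)}|/N .$$

Given the columns outside $B$, the variable $Y_B$ is binomial with mean $M_B$. Hence $\mathbb E\exp\{sY_B-(e^s-1)M_B\}\le1$ for all real $s$.

Now choose $B$ at random, including each index independently with probability $\tau$, and let $\mathbb E'$ average over this choice only. By Jensen's inequality,

$$\mathbb E\exp\{s\mathbb E'Y_B-(e^s-1)\mathbb E'M_B\}\le1.\tag{3.1}$$

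If $Z_i\in T_j$ for some $j\ne i$, then $i$ is counted in $Y_B$ whenever $i\in B$ and $j\notin B$. Likewise, if $k\in T_j$, then $(i,k)\in B\times F^{(B)}$ whenever $i\in B$ and $j\notin B$. Therefore

$$\tau(1-\tau)V\le\mathbb E'Y_B\le\tau V,\qquad\tau(1-\tau)(1-1/n)\Theta\le\mathbb E'M_B\le\tau\Theta .$$

Apply Markov's inequality to (3.1) with $s=\pm\tau$. Outside an event of probability at most $2e^{-\tau^2x}$,

$$(1-\tau)V\le\frac{e^\tau-1}\tau\Theta+x\qquad\text{and}\qquad V\ge(1-\tau)\Big(1-\frac1n\Big)\frac{1-e^{-\tau}}\tau\Theta-x .$$

Choose $\tau$ small in terms of $\delta$ and rescale $x$. □

**Proof of Theorem 3.1.** Write $k$ for $k_n$ or $\theta n$. Put $y:=k-\lambda$ and $q:=(\sigma/y)^\beta$. Then $y/k$ is bounded away from zero, $q\to0$, and $q$ is at least a fixed negative power of $n$. Lemma 3.4 with $x=\delta k$ gives

$$\mathbb P\Big\{\Theta\ge\frac{1+\delta}{1-\delta}k\Big\}-o(q)\le\mathbb P\{W\ge k\}\le\mathbb P\Big\{\Theta\ge\frac{1-\delta}{1+\delta}k\Big\}+o(q).$$

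Since $\delta$ is arbitrary, it suffices to prove both assertions for $\Theta$.

*Upper bounds.* Fix small $\delta,\eta>0$ and let $H':=\sum_j\xi_jI(\xi_j\le\eta y)$. If $\Theta\ge k$, then $H\ge k$. So either some $\xi_j$ exceeds $(1-2\delta)y$, or two of them exceed $\eta y$, or $H'\ge\lambda+2\delta y$. For large $n$ the last event implies $H'-\mathbb EH'\ge\delta y$. By Lemma 2.5(a), (2.8) and Chebyshev's inequality,

$$\mathbb P\{\Theta\ge k\}\le(1+o(1))\beta^{-1}(1-2\delta)^{-\beta}q+\nu(\eta y)^2+C\eta^{2-\beta}\delta^{-2}q .$$

Here $\nu(\eta y)^2=o(q)$. Letting $n\to\infty$, $\eta\to0$ and $\delta\to0$, in this order, gives $\limsup\mathbb P\{\Theta\ge k\}/q\le1/\beta$. This also covers (ii), since $(\sigma/n)^\beta=n^{-\alpha(\alpha-2)}$.

*Lower bound in* (i). Fix an integer $r\ge2$ and put $\ell:=\lceil(1+1/r)yN/n\rceil$. Then $\ell/n\to\infty$ and $\ell=o(N)$. For $\ell/r\le j\le r\ell$ let

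$$A_j:=\{\ell\le L_j<r\ell\}.$$

On $A_j$, (2.6) gives $U_j\ge N(2r\ell)^{-\alpha}$. Thus for large $n$ and all $m\ge j$,

$$(N_{m+1}-N_m)U_j\ge(\ell/r)^\beta N(2r\ell)^{-\alpha}\ge1 .$$

The column then has no repetitions, so $|T_j|=L_j\ge\ell$. Also, by (2.6),

$$\sum_j\mathbb P(A_j)\sim N\ell^{-\beta}\int_{1/r}^r\big[(t+1)^{-\alpha}-(t+r)^{-\alpha}\big]dt\sim c_rq,$$

where $c_r\to1/\beta$ as $r\to\infty$. Now write

$$\Theta=\Theta^{(j)}+\frac nN|T_j|-\frac nN|T_j\cap F^{(j)}| .$$

The first term is independent of $U_j$, and $\mathbb E|\Theta^{(j)}-\lambda|\le C\sigma+p=o(y)$ by Lemma 2.6(a). On $A_j$ the second term is at least $(1+1/r)y$. By (2.2), the third has conditional mean at most $pr\ell n/N=o(y)$ given $A_j$. Hence $\mathbb P\{\Theta\ge k\mid A_j\}\to1$ uniformly in $j$. The $A_j$ are independent, so Bonferroni's inequality gives

$$\mathbb P\{\Theta\ge k\}\ge(1-o(1))\sum_j\mathbb P(A_j)-\Big(\sum_j\mathbb P(A_j)\Big)^2=(c_r-o(1))q .$$

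Let $r\to\infty$.

*Lower bound in* (ii). Here a single column sweeps out a whole interval. Suppose that $U_j\le aN^{-\beta}$ for some $j$ with $n<j\le(1-\theta)N$, where $a=a(\alpha)\in(0,1)$ is small. The column starts at $Z_{j,j}\le j^\alpha U_j\le(1-\theta)N$. As long as $N_mU_j<N$,

$$(N_{m+1}-N_m)U_j\le C(m^\alpha U_j)^{\beta/\alpha}U_j^{1/\alpha}\le Ca^{1/\alpha}\le1 .$$

So the column skips no integer before it leaves $[0,N)$. It follows that $|T_j|\ge\theta N$ and $\Theta\ge\theta n$. Such a $j$ exists with probability of order $N^{1-\beta}\asymp n^{-\alpha(\alpha-2)}$. □

**Proof of Corollary 3.2.** (i) For $2<\alpha<3$ and $K>1/(\alpha-2)$, Theorem 3.1(i) gives

$$\mathbb P\{W_n^\star\ge Kn^{3-\alpha}\}\sim\frac1\beta\Big(K-\frac1{\alpha-2}\Big)^{-\beta}n^{2-\alpha},$$

which is not summable. Smaller $K$ only increase the terms. For $\alpha=3$, Theorems 2.1 and 2.2 give $W_n\xrightarrow{\mathscr D}\mathrm{Po}(1)$, so the terms of (1.1) do not tend to zero.

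(ii) For $3-\alpha<\gamma<1$ the terms have order $n^{1+\beta-\beta^2-\gamma\beta}$. They are summable exactly when $\gamma>(1+\beta)(2-\beta)/\beta$. This critical value lies in $(3-\alpha,1)$, so monotonicity covers all other $\gamma$.

(iii) Here $\alpha(\alpha-2)\le1$, and Theorem 3.1(ii) applies. □

**Proof of Theorem 3.3.** In the triangular model, (2.5) and $\lambda'\sim\lambda$ give $\mathbb P\{|\Theta/\lambda-1|>\delta\}=O(n^{-2})$ for each $\delta>0$. All assertions for this model now follow from Lemma 3.4, with $x=\delta\lambda$ if $\alpha<3$ and with $x$ a large multiple of $\log n$ if $\alpha\ge3$.

In the single-sequence model it similarly suffices to show that $\Theta_n/\lambda_n\to1$ almost surely. By Lemma 2.6(a), $\mathbb E|\Theta_n/\lambda_n-1|\le Cn^{1/b-1}$. So the convergence holds along $n=i^r$, $i\in\mathbb N$, for a large fixed integer $r$. Equivalently, $|F_n|/n^2\to1/(\alpha-2)$ along this subsequence.

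Every element of $F_n\setminus F_{n+1}$ occurs in row $n+1$. Hence $|F_n|+n(n+1)/2$ is nondecreasing in $n$. Since $(i+1)^r/i^r\to1$, the convergence extends to the full sequence. □

## 4. Rarefied averages

Let $X,X_0,X_1,\dots$ be independent and identically distributed with finite mean $\mu$, independent of the $U$'s, and put $a_n:=n^{-1}\sum_{j=1}^nX_{Z_{n,j}}$. Theorem 3.1 of [7] is the case $\alpha>3$ of the result below. For $2<\alpha\le3$, Csörgő and Wu noted that (1.1) would give the necessity of all moments of order less than $2$. Although (1.1) can fail, Theorem 3.3 gives the second moment itself.

**Theorem 4.1.** *If $\alpha>2$, then in either model $a_n\to\mu$ almost surely if and only if $\mathbb EX^2<\infty$.*

**Proof.** By [7, Theorem 3.2], $\mathbb EX^2<\infty$ implies $\sum_n\mathbb P\{|a_n-\mu|>\delta\}<\infty$ for all $\delta>0$. This gives sufficiency.

Conversely, let $B_n$ be the set of values in row $n$ that occur in no later row. With $R_n$ as in the proof of Lemma 2.4, $|B_n|\ge n-R_n-W_n$. Since $\mathbb Ee^{R_n}\le C$, Theorem 3.3 shows that almost surely $|B_n|\ge n/2$ for all large $n$. By Fubini's theorem we may fix a realization of the indices with this property for which $a_n\to\mu$ almost surely.

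Replace $X_k$ by $\tilde X_k=X_k-X_k'$, where $\{X_k'\}$ is an independent copy. The resulting averages satisfy $\tilde a_n\to0$ almost surely. Write $n\tilde a_n=Y_n+Y_n'$, where $Y_n$ collects the terms with indices in $B_n$. Then $Y_n$ is symmetric and independent of $(Y_n',\tilde a_{n+1},\tilde a_{n+2},\dots)$. Symmetry and Lévy's inequality for the largest summand give

$$\mathbb P\{|\tilde a_n|>1\mid\tilde a_{n+1},\tilde a_{n+2},\dots\}\ge\tfrac12\mathbb P\{|Y_n|>n\}\ge\tfrac14r_n,$$

where $r_n:=\mathbb P\{\max_{k\in B_n}|\tilde X_k|>n\}$. Successive conditioning yields

$$\mathbb P\{|\tilde a_n|\le1\text{ for all }n\ge n_0\}\le\prod_{n\ge n_0}(1-r_n/4).$$

The left side is positive for large $n_0$, so $\sum_nr_n<\infty$. Since $r_n\ge1-\exp(-\frac n2\mathbb P\{|\tilde X_0|>n\})$ for large $n$, we get $\sum_nn\mathbb P\{|\tilde X_0|>n\}<\infty$. Thus $\mathbb E\tilde X_0^2<\infty$, and therefore $\mathbb EX^2<\infty$. □

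## 5. Remarks and conjectures

For $\alpha>3$, the proofs in [7] give $\sum_n\mathbb P\{W_n\ge K\}<\infty$ for every integer $K>1/(\alpha-3)$. No smaller positive integer works in either model. To see this, let $G=F$ in the triangular model and $G=\bigcup_{j>n}T_j$ in the single-sequence model. The set $G$ is independent of row $n$, and $|G|\ge s:=\lceil cn^2\rceil$ with probability tending to one. In the first model this follows from (2.5). In the second it follows from Lemmas 2.5(c) and 2.6(a), because

$$n|G|/N\ge\sum_{j>n}\xi_j-(H-\Theta)\qquad\text{and}\qquad\sum_{j>n}\mathbb E\xi_j\asymp\lambda .$$

Requiring exactly $K$ entries of row $n$, all distinct, to lie among the first $s$ elements of $G$, we get

$$\mathbb P\{W_n\ge K\}\ge(1-o(1))\binom nK\Big(\frac{s-K}N\Big)^K\Big(1-\frac sN\Big)^{n-K}\ge c_K\,n^{-K(\alpha-3)} .$$

Nothing above covers $\alpha\le2$, where the series defining $p$ diverges. At $\alpha=2$ the natural quantity is the part of row $n$ that never returns. A heuristic calculation suggests that, in the single-sequence model, an integer $k$ with $n\ll k<n^2$ avoids all later rows with probability about $n/(2ek)$. On this basis we conjecture that $(n-W_n^\star)/\log n\to1/(2e)$ in probability when $\alpha=2$.
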